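# An $\tilde O(\sqrt n)$ Competitive Ratio for Online Disjoint Paths and Unsplittable Flow in Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the online maximum edge-disjoint path problem (EDP), in which the network is known and each request must be routed or rejected on arrival. We give a randomized polynomial-time algorithm that is $\tilde O(\sqrt n)$-competitive against an oblivious adversary in every capacitated graph with $n$ nodes, directed or undirected. The guarantee is relative to the multicommodity flow relaxation, so it matches the $\Omega(\sqrt n)$ integrality gap up to a polylogarithmic factor. Earlier methods give $\tilde O(\sqrt m)$ for $m$ edges and $\tilde O(n^{2/3})$ for simple graphs with unit capacities. If all capacities are at least $B$, our ratio is $\tilde O(n^{1/(B+1)})$, and it is $\tilde O(n^{1/(2B)})$ when the fractional optimum is at least $\sqrt n$. In the latter range we also prove an integrality gap of $\Omega(n^{2/(5B+38)})$ in directed acyclic graphs, for every fixed $B$. The $\tilde O(\sqrt n)$ bound extends to online unsplittable flow when profits equal demands and no demand exceeds the minimum capacity.

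**ACM Classification:** C.2.0, F.1.2, F.2.2, G.2.2

**AMS Classification:** 68W27, 68W20, 68W25, 05C21

**Key words and phrases:** edge-disjoint paths, unsplittable flow, online algorithm, integrality gap, directed graphs, expanders

## 1 Introduction

In the *capacitated edge-disjoint path problem* (EDP) we are given a graph $G$ with $n$ nodes, $m$ edges and positive integer capacities $c(e)$. Each edge may be directed or undirected. A *request* is a pair $(s_i,t_i)$ of distinct nodes, and it is routed by choosing a path from $s_i$ to $t_i$. The goal is to route as many requests as possible with at most $c(e)$ paths on each edge $e$. In the *unsplittable flow problem* (UFP), request $i$ consumes $d_i$ units of capacity along its path.

In the *online* version, $G$ is known but the requests arrive one at a time. Each is rejected or routed at once, and no decision is ever changed. The adversary is *oblivious*: it fixes the sequence without seeing the algorithm's coins. We write OPT for the value of the multicommodity flow relaxation on the whole sequence. The notation $\tilde O$ hides a fixed power of $\log n$.

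Offline, the relaxation has integrality gap $\Omega(\sqrt n)$ [9]. Chekuri, Khanna and Shepherd [6] proved a matching upper bound in undirected graphs and directed acyclic graphs (DAGs). For general directed graphs the best published bounds are $O(\sqrt m)$ [15] and, for simple graphs with unit capacities, $\tilde O(n^{2/3})$ [20]. Chekuri and Khanna [5] conjectured that $\sqrt n$ is the right answer there too.

Less is known online. A deterministic algorithm has ratio $\Omega(n)$ even on a path. Awerbuch, Azar and Plotkin [1] obtained $O(\log n)$ when capacities are $\Omega(\log n)$. For unit capacities, Bartal, Fiat and Leonardi [3] proved a randomized lower bound of $\Omega(n^{1-\log_4 3})$. The method of Krysta and Vöcking [17] gives $\tilde O(\sqrt m)$. In simple graphs with unit capacities, the analyses in [5, 20] give $\tilde O(n^{2/3})$ for a randomized length-bounded greedy algorithm. We know of no better online bound, even for undirected graphs or DAGs. The algorithm of [6] does not apply, because it needs the optimal flow in order to choose a node through which to route. We show that the exponent $1/2$ can be reached online in every graph.

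**Theorem 1.1.** *There is a randomized polynomial-time online algorithm for capacitated EDP that, in every graph and against an oblivious adversary, routes $\mathrm{OPT}/\tilde O(\sqrt n)$ requests in expectation.*

Relative to OPT this is tight up to the polylogarithmic factor [9]. Relative to the integral optimum, no polynomial-time algorithm achieves $n^{1/2-\varepsilon}$ in directed graphs unless NP = RP [10]. Presenting the requests in any order also yields the offline bound conjectured in [5], up to a polylogarithmic factor.

Now suppose that all capacities are at least $B$. The known bounds are $O(Bn^{1/B})$ offline [2, 4, 16] and $\tilde O(\min\{n^{1/B},m^{1/(B+1)}\})$ online [17]. Theorem 1.1 is the case $B=1$ of the following result.

**Theorem 1.2.** *If all capacities are at least $B$, there is a randomized polynomial-time online algorithm whose competitive ratio, against an oblivious adversary and relative to $\mathrm{OPT}>0$, is*
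$$\tilde O\Big(\min\Big\{\mathrm{OPT},\ \big(\sqrt n+n/\mathrm{OPT}\big)^{1/B}\Big\}\Big).$$
*This is always $\tilde O(n^{1/(B+1)})$, and it is $\tilde O(n^{1/(2B)})$ if $\mathrm{OPT}\ge\sqrt n$.*

Chuzhoy, Guruswami, Khanna and Talwar [7] constructed directed instances with integrality gap $n^{1/(3B+O(1))}$. We improve the exponent for large $B$.

**Theorem 1.3.** *For every fixed $B$ there are arbitrarily large instances on DAGs, with all capacities equal to $B$ and $\mathrm{OPT}\ge\sqrt n$, whose integrality gap is $\Omega(n^{2/(5B+38)})$.*

Thus, when $\mathrm{OPT}\ge \sqrt n$ and $B$ is a large constant, the exponent for directed graphs lies between roughly $0.4/B$ and $0.5/B$. This holds both offline and online, relative to OPT. The previous range was roughly $0.33/B$ to $1/B$.

**Corollary 1.4.** *Online UFP has an $\tilde O(\sqrt n)$-competitive randomized algorithm against an oblivious adversary, in every graph, if profits equal demands and no demand exceeds the minimum capacity.*

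The algorithm is essentially that of Krysta and Vöcking [17]. It admits requests using the exponential prices of [1] and routes each admitted request with a small probability. Our contribution is the analysis. A routed path may have nearly $n$ edges, and each could destroy a unit of the optimal flow. We show that this flow can be rearranged so that an average request depends on only $\tilde O(\sqrt n+n/\mathrm{OPT})$ edges. The loss of its other edges can be repaired, however the losses are correlated, provided they are sparse at each node.

The rearrangement has two steps. In a DAG we take a flow of maximum entropy and count pairs of paths, adapting the branching count that Coppersmith and Elkin [8] use for distance preservers. A general directed graph is first unfolded into a DAG. Haeupler, Jiang and Saranurak [11] gave such reductions for distances and single-commodity flows, and we prove one for a given multicommodity flow. It uses a directed expander hierarchy in the style of [19, 12] and the cut-matching game [14, 18].

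Section 2 sets up notation and proves the repair lemma. Sections 3 and 4 prove Theorems 1.2 and 1.3.

## 2 Preliminaries

We may assume that $n$ exceeds a suitable constant. For a node set $U$ in a directed graph, $\delta^+(U)$ and $\delta^-(U)$ are the arcs leaving and entering $U$, and $\delta(U)$ is their union.

**Multicommodity flow LP formulation:** Let $\mathcal P_i$ be the set of simple paths for request $i$. Then OPT is the value of
$$\max\sum_i x_i\quad\text{s.t.}\quad x_i=\sum_{P\in\mathcal P_i}x_{i,P}\le1,\qquad \sum_i\ \sum_{P\in \mathcal P_i:\,e\in P}x_{i,P}\le c(e),\qquad x\ge0 .$$

**Prices:** We use the following rule from [1]. Put $L=\lceil\log_2(n+1)\rceil+1$. Each edge has a fixed scale $b(e)\ge1$, a counter $\ell(e)$ that starts at zero, and a price
$$y(e)=\big(2^{\ell(e)/b(e)}-1\big)/n .$$
Edges may become permanently unavailable over time. A request is *admitted* if it has a simple path of available edges whose total price is at most $1$. The counters on one such path are then increased by one.

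**Lemma 2.1.** *Suppose $A$ requests are admitted. At the end, $\ell(e)\le Lb(e)$ for every $e$, and $\sum_e b(e)y(e)\le2A$. For a request that was not admitted, every path of edges still available has final price greater than $1$.*

*Proof.* A counter is increased only when $2^{\ell(e)/b(e)}\le n+1$, which gives the first claim. Since $2^z-1\le z$ on $[0,1]$, an increase raises $b(e)y(e)$ by at most $y(e)+1/n$. This sums to at most $2$ along the path. The last claim holds because prices never fall. □

**Normalizing the instance:** Merge parallel edges, so that at most $2n^2$ edges remain. Consider the algorithm that uses only edges with $c(e)\ge L$, sets $b(e)=c(e)/L$, and routes every admitted request. By Lemma 2.1 it respects capacities, and any feasible flow on these edges has value at most
$$A+\sum_e c(e)y(e)\le(2L+1)A .$$
We run this algorithm with probability $1/2$. It suffices whenever half of an optimal flow avoids the edges of capacity less than $L$.

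Otherwise $B<L$, and a flow of value $\mathrm{OPT}/2$ uses only paths containing such an edge. Its value is at most $2n^2L$, so we may cap every capacity at $2n^2L$. Replace each edge by $\lfloor c(e)/B\rfloor$ parallel edges of capacity $B$. From now on $G$ denotes this graph. It has $n^{O(1)}$ edges and carries a flow of value $\mathrm{OPT}/2$ with load at most $2B$ on each edge.

Suppose $\mathrm{OPT}\ge16$. Select each request independently according to this flow, together with one of its flow paths. By the Chebyshev and Chernoff bounds, some outcome consists of

$$k\ge \mathrm{OPT}/4\ \text{ requests, with paths that use each edge } O(\log n)\text{ times.}\tag{1}$$

We fix these *reference* requests and paths. They are used only in the analysis and do not depend on the algorithm's coins.

### 2.1 Repairing a single-commodity flow

Let $H$ be a DAG with $n^{O(1)}$ arcs, some of which are designated *real*. A *star* is a set of real arcs with a common end. For a unit flow $f$ from $s$ to $t$, define
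$$h(f)=\sum_{v\in V(H)}\max\{f(a): a\text{ is a real arc incident with }v\},$$
where an empty maximum is zero. This is about the length of the path if $f$ is a single path of real arcs. It is much smaller if $f$ splits evenly at most nodes.

We use the standard expander decomposition [13], applied repeatedly to the edges it leaves over. It partitions the edges of an undirected multigraph of size $n^{O(1)}$ into subgraphs $W$, with each node in $O(\log n)$ of them, such that
$$|\delta_W(U)|\ge\phi\min\{\mathrm{vol}_W(U),\mathrm{vol}_W(\bar U)\}\quad\text{for all }U .$$
Here $\mathrm{vol}_W$ is the sum of degrees in $W$, and $\phi=\Omega(1/\log n)$. Put $\eta=\phi/8$.

**Lemma 2.2.** *For every $f$ and $d\ge1$ there are a set $Z$ of real arcs with $f(Z)=O(d\log n)\,h(f)$, and a family $\mathcal S$ of $n^{O(1)}$ stars of size at least $d$, with the following property. If a set $X$ of real arcs satisfies*
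$$f(X\cap Z)\le1/4\qquad\text{and}\qquad |X\cap S|\le\eta|S|\ \text{ for all }S\in\mathcal S,$$
*then there is an $s$–$t$ flow $f'\le f$ of value $1/4$ that avoids $X$.*

*Proof.* For $j\ge0$ let $E_j$ be the set of real arcs with $2^{-j-1}<f(a)\le2^{-j}$. Ignoring directions, partition each $E_j$ into subgraphs $W$ as above. For each $W$ and each node $v$, consider the arcs of $W$ at $v$. If there are at least $d$ of them, they form a star of $\mathcal S$. Otherwise put them in $Z$.

A node $v$ contributes $O(d\log n)2^{-j}$ to $f(Z)$ for each class $E_j$ that it meets. Summing this geometric series, and then summing over $v$, gives the bound on $f(Z)$.

Let $U$ contain $s$ but not $t$. An arc of $W$ outside $Z$ belongs to a star of $\mathcal S$ at each of its ends. Counting on the side of smaller volume gives
$$|(X\setminus Z)\cap\delta_W(U)|\le\eta\min\{\mathrm{vol}_W(U),\mathrm{vol}_W(\bar U)\}\le|\delta_W(U)|/8 .$$
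Flow values within $W$ differ by a factor of at most $2$. Summing over $W$, we get
$$f\big((X\setminus Z)\cap\delta(U)\big)\le f(\delta(U))/4 .$$
Flow conservation gives $f(\delta^-(U))=f(\delta^+(U))-1$, so the right side is at most $f(\delta^+(U))/2$. Hence
$$f(\delta^+(U)\setminus X)\ge\tfrac12 f(\delta^+(U))-\tfrac14\ge\tfrac14 .$$
The max-flow min-cut theorem, with capacities $f$, completes the proof. □

## 3 Proof of Theorem 1.2

Choose $j$ uniformly from $\{0,1,\dots,J\}$, where $J=O(\log n)$ is large enough, and put $p=2^{-j}$. Run the pricing rule with $b(e)=1$. Route each admitted request on its admitted path with probability $p$, using a fresh coin, and reject it otherwise. Counters increase whether or not the request is routed. An edge is *saturated*, and becomes unavailable, once $B$ routed paths use it.

The algorithm respects capacities and needs one shortest-path computation per request. When $p=1$ it routes the first request that has a path. This gives the term OPT in Theorem 1.2 and covers the case $\mathrm{OPT}<16$.

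At most $L|T|$ admitted paths meet a fixed edge set $T$, and each has its own fresh coin. Therefore
$$\Pr[\text{at least }r\text{ routed paths meet }T]\le\binom{L|T|}{r}p^r .\tag{2}$$
In particular, a given edge is saturated with probability at most $(Lp)^B$.

To apply Lemma 2.2 we need flows for the reference requests with small total $h$. We find them first in DAGs and then reduce the general case to that one.

### 3.1 Directed acyclic graphs

**Lemma 3.1.** *Let $H$ be a DAG with $N$ nodes. Suppose $k$ pairs have unit flows whose total load on each real arc is at most $1$. Then they have such flows $f_1,\dots,f_k$ with*
$$\sum_i h(f_i)\le2\big(N+k\sqrt N\big).$$

*Proof.* Represent the flow of pair $i$ by a probability distribution $\mu_i$ on its paths. Subject to the load constraints, maximize the sum of the entropies of the $\mu_i$.

Let $i\ne j$, and let $P,Q$ be paths for these pairs that both visit $v$ and later $w$. Exchanging their $v$–$w$ portions gives paths $P',Q'$ for the same pairs, because $H$ is acyclic. We claim that
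$$\mu_i(P)\mu_j(Q)=\mu_i(P')\mu_j(Q').\tag{3}$$
Suppose the left side is larger. Move a small mass from $P$ to $P'$ in $\mu_i$, and the same mass from $Q$ to $Q'$ in $\mu_j$. All arc loads are unchanged. The derivative of the entropy is the logarithm of the ratio of the two sides, which is positive or $+\infty$. This contradicts maximality. The other case is symmetric.

Fix a node $v$ with a real outgoing arc. Let $a_i$ be a real arc leaving $v$ that maximizes $f_i$. Put $m_i=f_i(a_i)$ and $M_v=\sum_i m_i$. Draw independent paths $P_i\sim\mu_i$. For $i\neq j$, let $\lambda_{ij}(v)$ be the probability that $v$ is the last common node of $P_i$ and $P_j$.

Consider the event that $a_i\in P_i$ and $a_j\in P_j$, which has probability $m_im_j$. If $v$ is not the last common node, exchange the portions between $v$ and the next common node. This operation is an involution and preserves probability by (3). It produces paths with $a_j\in P_i$ and $a_i\in P_j$. Thus
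$$m_im_j\le\lambda_{ij}(v)+f_i(a_j)f_j(a_i)\le\lambda_{ij}(v)+m_if_j(a_i).$$
Sum over $i\ne j$ and add the terms $m_i^2=m_if_i(a_i)$. Since $\sum_jf_j(a_i)\le1$, we obtain
$$M_v^2\le\Lambda_v+M_v,\qquad\text{where }\ \Lambda_v=\sum_{i\ne j}\lambda_{ij}(v).$$
Hence $M_v\le1+\sqrt{\Lambda_v}$. Two paths in a DAG have at most one last common node, so $\sum_v\Lambda_v\le k^2$. By Cauchy–Schwarz, $\sum_vM_v\le N+k\sqrt N$.

The same argument, using first common nodes, applies to entering arcs. Adding the two bounds proves the lemma. □

### 3.2 General directed graphs

In a graph with cycles, two paths can meet many times in opposite orders, and no exchange is available. We remove this difficulty by rerouting.

A *$\gamma$-unfolding* of a directed graph $D$ is a DAG whose nodes are copies of nodes of $D$ and whose arcs are of two kinds. A *real* arc is a copy of an arc $uv$ and goes from a copy of $u$ to a copy of $v$. A *free* arc joins two copies of the same node. Every node and arc of $D$ has at most $\gamma$ copies. A path in an unfolding projects to a walk in $D$.

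**Lemma 3.2.** *Let $D$ be a loopless directed graph with at most $n$ nodes and $n^{O(1)}$ arcs, and let $\mathcal Q$ be a family of arc-disjoint paths in $D$, possibly of length zero. There is an $O(\log^3n)$-unfolding, with designated copies $v^-,v^+$ of each node $v$, that has the following property. Each path of $\mathcal Q$ from $u$ to $v$ can be assigned a unit flow from $u^-$ to $v^+$, with total load at most $1$ on every real arc.*

*Proof.* We show by induction on $q$ that $1+q\cdot O(\log^2n)$ copies suffice if every strong component has at most $2^q$ nodes. For $q=0$, take $D$ itself.

It is enough to treat one strong component. Indeed, split the paths at the arcs between components and unfold each component separately. Then add a real arc $u^+v^-$ for each arc $uv$ between components. So assume that $D$ is strongly connected, with $n'$ nodes and $2\le n'\le 2^q$.

*A well-linked set.* Let $S$ be a smallest arc set such that every strong component of $D-S$ has at most $n'/2$ nodes. Let $w(U)$ count the arcs of $S$ with tail in $U$. We claim that
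$$|\delta^+(U)|\ge\min\{w(U),w(\bar U)\}\quad\text{for all }U.\tag{4}$$
Let $U_0\in\{U,\bar U\}$ have at most $n'/2$ nodes. Remove from $S$ the arcs with tail in $U_0$, then add $\delta^+(U)$, and call the result $S'$. A strong component of $D-S'$ either lies in $U_0$, or lies outside $U_0$ and is strongly connected in $D-S$. In both cases it has at most $n'/2$ nodes. Therefore $|S'|\ge|S|$, which gives (4).

Call the elements of $S$ *ports*, each located at its tail, and put $\kappa=|S|$. By (4) and Menger's theorem, any two disjoint sets of equally many ports are joined one-to-one by arc-disjoint paths. Deleting cycles from the corresponding integral flow makes the union of these paths acyclic.

*Mixing the ports.* A *round* is specified by disjoint sets $S_1,S_2$ of $\lfloor\kappa/2\rfloor$ ports. Take acyclic path systems from $S_1$ to $S_2$ and from $S_2$ to $S_1$. They define a permutation $\pi$ of $S$ that exchanges the two sets and fixes the remaining port, if there is one. A token at port $a$ stays with probability $1/2$ and otherwise follows its path to $\pi(a)$.

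We choose $O(\log^2\kappa)$ rounds after which a token from any port is at any given port with probability at least $1/(2\kappa)$. The argument is that of [14], and no rounds are needed if $\kappa=1$. Let $g_a\in\mathbb R^S$ list, for each starting port, the probability that its token is now at $a$. These vectors have mean $\bar g=(1/\kappa,\dots,1/\kappa)$. Put $\Psi=\sum_a\|g_a-\bar g\|^2$, so that initially $\Psi\le\kappa$. A round decreases $\Psi$ by $\frac14\sum_a\|g_a-g_{\pi(a)}\|^2$.

For a standard Gaussian vector $\xi$, let $z_a=\langle g_a-\bar g,\xi\rangle$. By the Paley–Zygmund inequality, $\sum_az_a^2\ge\Psi/2$ with probability at least $1/12$. With probability at least $0.99$,
$$(z_a-z_{a'})^2\le O(\log\kappa)\,\|g_a-g_{a'}\|^2\quad\text{for all }a,a' .$$
Fix $\xi$ with both properties, and form $S_1,S_2$ by splitting the ports at a median $\theta$ of the $z_a$. Since $\sum_a z_a=0$,
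$$\sum_a(z_a-z_{\pi(a)})^2\ge2\sum_a(z_a-\theta)^2\ge2\sum_az_a^2\ge\Psi .$$
So the round reduces $\Psi$ by an $\Omega(1/\log\kappa)$ fraction. After $O(\log^2\kappa)$ rounds we have $\Psi\le1/(4\kappa^2)$, as required.

Now take any set of port pairs $(a,a')$ with distinct origins and distinct destinations. For each pair choose a uniformly random port $a''$. Run the rounds from $a$ conditioned on ending at $a''$. Then run them again from $a''$ conditioned on ending at $a'$.

Compare each of these two passes with the experiment that starts one unconditioned token at every port. In that experiment each path of each round has expected load $1/2$. A trajectory in the first pass is determined by its origin to belong to at most one pair, and in the second pass by its destination. Its probability is multiplied by at most $(1/\kappa)/(1/(2\kappa))=2$. So every path of every round has load at most $1$ in each pass.

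*The unfolding.* Consider the paths of $\mathcal Q$ that contain an arc of $S$. Cut each at the tail of its first such arc. These arcs are distinct. The prefixes form an integral flow. Delete its cycles and decompose it again, obtaining an acyclic path system that takes the starting nodes to distinct ports. Treat the suffixes in the same way, obtaining an acyclic system from distinct ports to the final nodes. Each of the cut paths now has an origin port and a destination port, and we join these by the two passes above.

This routing uses a sequence of $O(\log^2n)$ acyclic subgraphs of $D$: the prefixes, two per round in each pass, and the suffixes. Put each on its own copy of $V(D)$, and join corresponding nodes of consecutive copies by free arcs. The resulting chain is acyclic and has load at most $1$ on each real arc.

The other paths of $\mathcal Q$ lie in $D-S$, which we unfold by induction. Finally, for each $v$ add a new node $v^-$. Give it free arcs to the first copy of $v$ in the chain and to the old $v^-$. Add $v^+$ symmetrically. This step adds $O(\log^2n)$ copies of each node and arc. □

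### 3.3 Counting the routed requests

Form a directed graph $D$ by giving each reference path in (1) its own copy of every edge it uses, directed along the path. Apply Lemma 3.2 and then Lemma 3.1. We obtain a DAG $H$ in which every node and edge of $G$ has at most $\gamma=O(\log^4n)$ copies. We also obtain unit flows $f_1,\dots,f_k$ for the reference requests, with load at most $1$ on real arcs and
$$\sum_ih(f_i)\le2\big(\gamma n+k\sqrt{\gamma n}\big).$$

Apply Lemma 2.2 to each $f_i$ with $d=C\gamma\eta^{-1}\log n$, for a large constant $C$. The resulting sets $Z_i$ satisfy
$$\sum_if_i(Z_i)\le\beta k\big(\sqrt n+n/k\big)\quad\text{for some }\beta=\log^{O(1)}n .$$
These sets and the star families $\mathcal S_i$ do not depend on the algorithm's coins.

Let $p$ be the largest power of two such that
$$p\le\frac{\eta}{12\gamma L}\qquad\text{and}\qquad(Lp)^B\le\frac1{16\beta(\sqrt n+n/k)} .$$
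Then $1/p=\tilde O\big((\sqrt n+n/\mathrm{OPT})^{1/B}\big)$. The algorithm chooses this value with probability $\Omega(1/\log n)$, and we condition on that choice.

Let $X$ be the set of real arcs of $H$ whose edges in $G$ are saturated at the end. Call request $i$ *intact* if $X$ satisfies the hypotheses of Lemma 2.2 for $f_i$.

By (2), $\mathbb E\sum_if_i(X\cap Z_i)\le k/16$. So the expected number of requests with $f_i(X\cap Z_i)>1/4$ is at most $k/4$.

Next fix a star $S\in\mathcal S_i$. Its arcs are copies of at most $|S|$ edges of $G$, all incident with one node. A simple path contains at most two of these edges, and so accounts for at most $2\gamma$ arcs of $X\cap S$. Thus $|X\cap S|>\eta|S|$ requires at least $r=\lceil\eta|S|/(2\gamma)\rceil$ routed paths to meet these edges. By (2), this has probability at most
$$\big(3L|S|p/r\big)^r\le2^{-r}\le n^{-C/2}.$$
For large $C$, the probability that any star of $\mathcal S_i$ fails is at most $1/4$. Hence the expected number of intact requests is at least $k/2$.

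Let $A$ be the number of admitted requests. Give each real arc the final price of its edge. Suppose $i$ is intact but was not admitted. Lemma 2.2 gives a flow $f_i'\le f_i$ of value $1/4$ whose paths project to walks on unsaturated edges. By Lemma 2.1 each of these walks has price greater than $1$, so
$$\sum_{a\text{ real}}f_i(a)y(a)\ge1/4 .$$
Summed over all $i$, the left side is at most $\gamma\sum_ey(e)\le2\gamma A$. Consequently at most $(8\gamma+1)A$ requests are intact.

Every admitted request is routed with probability $p$, so the expected number routed is
$$p\,\mathbb E[A]\ge\frac{pk}{2(8\gamma+1)} .$$
This proves the main bound of Theorem 1.2. If $\mathrm{OPT}>n^{1/(B+1)}$, then $\sqrt n+n/\mathrm{OPT}\le2n^{B/(B+1)}$. If $\mathrm{OPT}\ge\sqrt n$, the same quantity is at most $2\sqrt n$. The two stated consequences follow, and with them Theorem 1.1. □

**Unsplittable flow:** Let $c_{\min}$ be the minimum capacity. When profits equal demands, the algorithm of [1] is $O(\log n)$-competitive on requests of demand at most $c_{\min}/(C\log n)$, for a constant $C$. Divide the remaining requests into $O(\log\log n)$ classes with demands in $(\Delta/2,\Delta]$, where $\Delta\le c_{\min}$. Treat each class as an instance of EDP with capacities $\lfloor c(e)/\Delta\rfloor\ge1$. Every solution of this instance is feasible for UFP. Conversely, a feasible UFP solution within the class, scaled by $1/4$, is feasible for its relaxation. Choosing at random between the small demands and these classes proves Corollary 1.4.

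## 4 Proof of Theorem 1.3

We force each request to follow a unique path, using the convex increment vectors that also underlie [7]. The saving comes from overloading an arc by crossing two bundles of about $B/2$ paths in a grid.

Put $b=\lfloor B/2\rfloor+1$, so that $B<2b\le B+2$. For a large integer $g$, set
$$K=32bg,\qquad a=16g(11g)^b,\qquad R=12gKa,\qquad \Gamma=\mathbb Z_{RK}\times\mathbb Z_{RK^2}.$$

**The graph:** There is one *lane* for each triple $(z,u,i)\in\Gamma\times[K]\times[a]$. We call $u$ its direction and $i$ its index. The lane has its own nodes $v_0,\dots,v_R$ and the request $(v_0,v_R)$. Its step from $v_\tau$ to $v_{\tau+1}$ belongs to the *block* $(\tau,\ z+\tau(u,u^2))$. Every block contains exactly one step for each pair $(u,i)$. There are $k=|\Gamma|Ka$ lanes.

Each block has an $a\times a$ grid. Its rows are directed toward larger column numbers and its columns toward larger row numbers. Each grid point is split into an arc that is shared by its row and its column. We make the following choices independently in each block.

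1. Label every direction horizontal or vertical by a fair coin.
2. For each index $i$, choose $b$ horizontal directions uniformly at random. Their steps of index $i$ pass through row $i$. That is, we add arcs from $v_\tau$ to the start of the row and from the end of the row to $v_{\tau+1}$.
3. Likewise, choose $b$ vertical directions whose steps of index $i$ pass through column $i$.

A choice is skipped if fewer than $b$ directions have the required label. Every other step is a single arc. All capacities are $B$, and the graph is acyclic.

**Paths are unique:** Consider a path for the request of lane $(z,u,i)$. Let $u_\tau$ be the direction of the lane on which it leaves its block in layer $\tau$. Then
$$\sum_\tau(u_\tau,u_\tau^2)=R(u,u^2)\quad\text{in }\Gamma .$$
The two sides differ by less than the modulus in each coordinate, so equality holds over the integers. It follows that $\sum_\tau(u_\tau-u)^2=0$. Hence the path enters and leaves every block in direction $u$.

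Within a block, direction $u$ is attached only to rows or only to columns, so the index cannot decrease. It starts and ends at $i$, and is therefore constant. The only path from the start of a row to its end is the row itself, and the same holds for columns. Thus the path is its own lane.

Every arc lies on at most $2b\le3B$ lanes, so $\mathrm{OPT}\ge k/3$.

**Large sets of lanes are infeasible:** Fix a set $I$ of at least $k/g$ lanes. In a block, call index $i$ *rich* if at least $K/(2g)=16b$ of its lanes belong to $I$. Call the block *rich* if at least $a/(4g)$ of its indices are rich. In any other block, less than a $3/(4g)$ fraction of the lanes belong to $I$. So each layer has at least $|\Gamma|/(4g)$ rich blocks.

Consider a rich block. By Chebyshev's inequality, with probability at least $3/4$ a given rich index has at least $4b$ lanes of $I$ with each label. By Markov's inequality, with probability at least $1/2$ this holds for at least $a/(8g)=2(11g)^b$ indices.

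For each such index, its row receives $b$ lanes of $I$ with probability at least $(3b/K)^b\ge(11g)^{-b}$, and so does its column. These choices are independent once the labels are fixed. Hence some row and some column each receive $b$ lanes of $I$ with probability at least $1-2\exp(-2)>1/2$. Their common arc then carries $2b>B$ paths.

Each rich block is thus overloaded with probability at least $1/4$, independently of the others. The probability that $I$ is feasible is at most
$$(3/4)^{R|\Gamma|/(4g)}=(27/64)^k<2^{-k}.$$
By a union bound over $I$, some outcome has no feasible set of $k/g$ lanes. Its integrality gap is at least $g/3$.

For fixed $B$ we have $n=\Theta(R^3K^3a^2)=\Theta(g^{5b+14})$ and $k=\Theta(g^{3b+11})$. Therefore $\mathrm{OPT}\ge\sqrt n$ for large $g$. Since $5b+14\le(5B+38)/2$, the gap is $\Omega(n^{2/(5B+38)})$. □

## 5 Conclusions

Up to a polylogarithmic factor, the $\sqrt n$ bound for disjoint paths needs neither a restriction on the graph nor advance knowledge of the requests. Several questions remain. Our argument does not remove the polylogarithmic factor, so the exact $O(\sqrt n)$ conjecture of [5] for directed graphs is not settled here. For $B\ge2$ we obtain the exponent $1/(2B)$ only when $\mathrm{OPT}\ge\sqrt n$, and a gap to Theorem 1.3 remains even there. Finally, our bound for $B=1$ is tight relative to the fractional optimum, and its exponent is optimal for polynomial-time algorithms in directed graphs unless NP = RP. We do not know whether an online algorithm with unlimited computation can do better against the integral optimum.
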